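# Identification and variable selection for varying multi-index coefficients models with an unknown link, with applications to scale-free G×E interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a gene interacts with the environment depends on the scale on which risk is measured. Varying multi-index coefficients models (VMICM) classify genetic effects as varying, non-zero constant or zero on a scale fixed in advance. We ask whether the classification and the effect functions can be recovered when the link is unknown and every gene is a SNP. Under overlap and regularity conditions, the classification is the same for every link under which the model holds, with exactly one exception, which we describe. If one constant gene and one varying gene satisfy a range condition, a three-step procedure selects consistently. It also estimates the link and all effect functions within a factor $\log n$ of the known-link rate. A single SNP whose effect changes sign behaves differently. With $r$ derivatives, the minimax rate is $n^{-(r-z)/(2r+1)+o(1)}$, where $(1+b)^z-(1-b)^z=2$ and $b$ measures the interaction at the crossing. For $r<z$, identifiability fails.

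**Keyword**: Variable selection; Varying multi-index coefficients model; Unknown link; Removable G×E interaction; Minimax rate

## 1 Introduction

A genetic effect that is constant across environments on the logit scale usually varies on the risk scale. The meaning of gene-environment (G×E) interaction has therefore long been debated [3]. For a disease outcome, the right scale is seldom known. Even outcome-dependent sampling and non-differential misdiagnosis change it, since each replaces the risk by an increasing function of the risk.

Liu et al. [2] modeled genetic effects as functions of a mixture of exposures. Guan, Zhao and Cui [1] classified these functions as varying, non-zero constant or zero, and read the three classes as interaction, no interaction and no genetic effect. They used the identity link and left binary outcomes for future work.

Consider the binary version of their model,

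$$\psi\{\Pr(Y=1\mid X,G)\}=f_0(X^T\beta)+\sum_{k=1}^p f_k(X^T\beta)G_k, \tag{1}$$

where $X\in\mathbb R^q$ contains the exposures and $G\in\{0,1,2\}^p$ contains allele counts. We let the increasing link $\psi$ be **unknown**. The model then says that alleles act additively on some scale. Our goals are to decide: (1) whether the classification depends on which such scale is used; and (2) how accurately the $f_k$ can be estimated.

Earlier work on scale asks whether interaction can be removed altogether. Levine [4] studied transformations that make curves parallel. Satagopan and Elston [5] tested removability using a parametric family of links. Sadowski et al. [6] derived the sign pattern of the interactions created by convex transformations. These works do not estimate interactions that remain on an unknown scale.

The closest estimation theory is that of Horowitz [7] and Horowitz and Mammen [8] for additive models with unknown link, and of Kuruwita et al. [9] and Zhang et al. [10] for varying-coefficient models. To our knowledge, this theory needs continuous variation in a second additive component, or in the regressors multiplying the coefficient functions. SNPs provide neither. At each value of the index there are only finitely many risks, so the link must be found by comparing different environments.

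We show that the constant genes, which [1] set out to separate from the varying ones, make this possible. A constant gene reduces the problem to one about periodic functions. A varying gene then forces these functions to be constant, through an averaging operation that contracts.

Three classical ideas enter the proofs. Choosing a transformation to minimize non-additivity goes back at least to Kruskal [11]. Contraction on average in a fractional power of the distance comes from the theory of random iteration [12, 13]. Smoothness thresholds at a fixed point are familiar for iterative functional equations [14].

Section 2 presents the method and Section 3 its properties. Section 4 gives examples and Section 5 a discussion. Conditions and proofs are in the Appendix.

## 2 The variable selection method

### 2.1 Model setup

We observe $n$ independent copies of $(Y,X,G)$. Let $\mathcal G=\{0,1,2\}^p$, with unit vectors $e_1,\dots,e_p$. Write

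$$\Pr(Y=1\mid X,G=g)=\mu_g(X^T\beta),\qquad \psi(\mu_g(u))=\eta_g(u)=f_0(u)+\sum_{k=1}^p g_kf_k(u). \tag{2}$$

As in [1], $\|\beta\|=1$ and $\beta_1>0$. We take $\|X\|\le2$ and study the curves on $\mathcal U=[-1,1]$, away from the thin tails of the index. The vector $\beta$ is the gradient direction of any non-constant risk surface. Hence $\beta$ and the risk curves $\mu_g$ do not depend on the link.

A *representation* of the risk curves is a $C^1$ pair $(\psi,f)$ with $\psi'>0$ that satisfies (2) on $\mathcal U$. It partitions $\{1,\dots,p\}$ into sets $\mathcal V,\mathcal C,\mathcal Z$ of varying, non-zero constant and zero effects. It is *regular* if each of $f_0,\dots,f_p$ is constant or has a non-zero derivative almost everywhere. Analytic functions have this property.

A link can be determined only up to an affine map. Let $\underline\eta$ and $\overline\eta$ be the infimum and supremum of $\eta_g(u)$ over $\mathcal G\times\mathcal U$. Our targets are the standardized functions

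$$\psi^\circ=\frac{\psi-\underline\eta}{\overline\eta-\underline\eta},\qquad f_0^\circ=\frac{f_0-\underline\eta}{\overline\eta-\underline\eta},\qquad f_k^\circ=\frac{f_k}{\overline\eta-\underline\eta}\quad(k\ge1). \tag{3}$$

The norm $\|\cdot\|_\infty$ is taken over $\mathcal U$ for curves and over $\bigcup_g\mu_g(\mathcal U)$ for links. We write $\operatorname{osc}F=\sup F-\inf F$.

### 2.2 Estimation method

For an array $v=(v_g)_{g\in\mathcal G}$, define

$$\mathcal D(v)=\max\left|v_{g+e_k+e_l}-v_{g+e_k}-v_{g+e_l}+v_g\right|.$$

The maximum is over $k\le l$ and all $g\in\mathcal G$ with $g+e_k+e_l\in\mathcal G$. This seminorm vanishes exactly when $v$ is affine in $g$.

**Step 1**: Split the sample in half. On the first half, apply least squares over a minimal uniform $n^{-r/(2r+1)}$-net of the regression functions allowed by (A2) and (A3). Let $\hat\beta$ be the index vector of the fit. Divide $\mathcal U$ into $K$ equal bins. On the second half, for each genotype and bin, fit a polynomial of degree $r-1$ in $X^T\hat\beta$ by least squares. Truncate the fits to the interval $I$ in (A3), and call them $\hat\mu_g$.

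**Step 2**: Choose $\tilde\psi$ in the class $\Psi$ of (A3) to minimize, to within $1/n$,

$$\sup_{u\in\mathcal U}\mathcal D\Big(\{\psi(\hat\mu_g(u))\}_{g\in\mathcal G}\Big). \tag{4}$$

Put $\tilde f_0=\tilde\psi(\hat\mu_0)$ and $\tilde f_k=\tilde\psi(\hat\mu_{e_k})-\tilde\psi(\hat\mu_0)$. Standardize $(\tilde\psi,\tilde f)$ as in (3) to obtain $(\hat\psi,\hat f)$.

**Step 3**: Declare gene $k$ varying if $\operatorname{osc}\hat f_k>\lambda_n$. Otherwise, declare it constant if $\|\hat f_k\|_\infty>\lambda_n$ and zero if not. Select exposure $d$ if $|\hat\beta_d|>\lambda_n$.

**Remark 1**: Step 2 minimizes a convex function over a convex set. The net in Step 1 is a theoretical device, and any estimator satisfying Lemma 1 may replace it. Independence of $G$ and $X$ is not required.

### 2.3 Selection of tuning parameters

Let $\varepsilon_n=(\log n/n)^{r/(2r+1)}$. We take $K=\lceil(n/\log n)^{1/(2r+1)}\rceil$ and any $\lambda_n\to0$ with $\lambda_n/(\varepsilon_n\log n)\to\infty$.

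## 3 Theoretical Properties

The dimensions $p$ and $q$ are fixed, except in Corollary 1. Condition (A1) says that genotypes differing by one allele have overlapping ranges of risk. It does not refer to a link.

**Theorem 1.** *Suppose (A1) holds.*

*(i) If two regular representations give different partitions, they can be labeled $(\psi,f)$ and $(\psi^*,f^*)$ so that*

$$f_k\equiv j_ka,\qquad f_k^*=j_kw\qquad(k=1,\dots,p),$$

*for integers $j_k$, a number $a\neq0$ and a non-constant function $w$.*

*(ii) Conversely, suppose a regular representation has $f_k\equiv j_ka$ for $k\ge1$, with $a\ne0$ and integers $j_k$ not all zero. Then the same risk curves have a regular representation in which every gene outside $\mathcal Z$ is varying.*

In particular, if one regular representation has both a varying and a non-zero constant gene, all regular representations classify every gene in the same way.

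We next consider estimation. Condition (A4) asks for a constant gene, a second gene and a window of index values. On the window, the effect of the second gene is strictly monotone and its three genotype curves move in the same direction. The middle curve must move by at least $3/2$ times the constant effect.

**Theorem 2.** *There is a constant $C$ such that, with probability tending to one uniformly over models satisfying (A1)–(A4),*

*(i) $\|\hat\beta-\beta\|\le\varepsilon_n$;*

*(ii) $\|\hat\psi-\psi^\circ\|_\infty+\max_{0\le k\le p}\|\hat f_k-f_k^\circ\|_\infty\le C\varepsilon_n\log n$.*

The optimal uniform rate for one regression curve with $r$ derivatives is $\varepsilon_n$ [15]. Thus the unknown link costs at most a factor $\log n$, even when $p=2$.

**Theorem 3.** *Suppose (A1)–(A4) hold. Assume $\operatorname{osc}f_k^\circ\ge2\lambda_n$ for $k\in\mathcal V$, $|f_k^\circ|\ge2\lambda_n$ for $k\in\mathcal C$, and $|\beta_d|\ge2\lambda_n$ whenever $\beta_d\ne0$. Then, with probability tending to one, Step 3 recovers $\mathcal V$, $\mathcal C$, $\mathcal Z$ and the support of $\beta$.*

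**Corollary 1.** *Let $p\to\infty$ with $\log p=o(n)$, and let $s$ be fixed and known. Suppose at most $s$ of $f_1,\dots,f_p$ are non-zero on $[-2,2]$, each with $\|f_k\|_\infty\ge1/L$. Require (A2) only with $G$ replaced by each set of $2s$ SNPs. Use a third of the sample to choose $s$ SNPs, by least squares over the union of the nets for all $s$-subsets. Apply Steps 1–3 to these SNPs on the remaining data, and set the other effects to zero. Then Theorems 2 and 3 continue to hold.*

Theorem 1(ii) shows what can happen without a varying gene. To see what happens without a constant gene, let $p=1$. Condition (A5) says that the three risk curves increase and cross once, at $u_0$, so that $f_1$ changes sign there. Their slopes at $u_0$ are in the ratio $(1-b):1:(1+b)$, where

$$b=\frac{f_1'(u_0)}{\eta_1'(u_0)}=\frac{\mu_2'(u_0)-\mu_0'(u_0)}{2\mu_1'(u_0)}\in(0,1).$$

This number does not depend on the link. Define $z(b)>1$ by

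$$(1+b)^{z(b)}-(1-b)^{z(b)}=2. \tag{5}$$

The left side increases strictly in both $b$ and the exponent. Hence $z(b)$ is unique, continuous and strictly decreasing.

**Theorem 4.** *Fix $b_0\in(0,1)$ and put $z=z(b_0)$. Let $\Theta$ consist of the models satisfying (A2), (A3) and (A5) with $b\ge b_0$, where $L$ is sufficiently large in terms of $q$ and $b_0$.*

*(i) If $r>z$, then with probability tending to one uniformly over $\Theta$,*

$$\|\hat\psi-\psi^\circ\|_\infty+\max_{k=0,1}\|\hat f_k-f_k^\circ\|_\infty\le C(\log n/n)^{(r-z)/(2r+1)}.$$

*(ii) If $r\ge z$ and $\alpha>(r-z)/(2r+1)$, then*

$$\liminf_{n\to\infty}\ \inf_{\check f}\ \sup_\Theta\ \Pr\big(\|\check f-f_1^\circ\|_\infty>n^{-\alpha}\big)\ge\tfrac14,$$

*where the infimum is over all estimators.*

*(iii) If $r<z$, two members of $\Theta$ have the same distribution and different $f_1^\circ$.*

The same procedure is used in Theorems 2 and 4. It needs no knowledge of $b$, $u_0$, the window in (A4), or which genes are constant.

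## 4 Examples

### 4.1 Constant and varying genes

The discrete simulation of [1] uses $f_0(u)=2\sin2\pi u$ and constant effects equal to 2. Its varying effects are copies of $f_1(u)=2\cos\pi u+2$ and $f_2(u)=\sin2\pi u+\cos\pi u+1$.

All these functions are non-increasing on $[1/4,3/4]$, where $f_0$ falls by 4. Both $f_1$ and $f_2$ vanish at $u=1$. Hence (A1) holds on any index interval containing $[1/4,1]$. Condition (A4) holds with $l=1$, $g=e_1$ and the window $[1/4,3/4]$. By Lemma 3, the mean curves of that design determine their own scale up to an affine map.

### 4.2 A single SNP

Solving $z(b_0)=r$ gives the boundary between parts (i) and (iii) of Theorem 4.

| $r$ | Equation | Critical $b_0$ | Ratio of homozygote slopes |
|---|---|---|---|
| 2 | $2b_0=1$ | 0.500 | 3.00 |
| 3 | $b_0^3+3b_0=1$ | 0.322 | 1.95 |
| 4 | $4b_0^3+4b_0=1$ | 0.237 | 1.62 |

With two derivatives, a slope ratio above 3 guarantees identification, and no smaller threshold does. Adding one non-interacting SNP that satisfies (A1) and (A4) removes this restriction and gives the rate $n^{-2/5}$ up to logarithms.

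## 5 Discussion

Additivity of alleles is usually treated as a convenient coding. In a VMICM it can also determine the scale of the outcome, and so give G×E interaction a meaning that does not rest on a chosen link. Non-interacting genes are valuable for this purpose. They can turn an unidentified effect function into one that is estimable at nearly the usual rate.

The conclusions require a scale with no dominance or epistasis, and the procedure takes the smoothness bounds as known. We have not studied its finite-sample behavior.

Two questions remain open. We do not know whether another estimator can remove the factor $\log n$ in Theorem 2, although Remark 2 shows that the underlying inequality is sharp. We also have not determined the optimal rates for several SNPs that are all varying.

## Appendix

### A.1 Regularity conditions

Fix an integer $r\ge2$ and a constant $L>2$.

(A1) The intervals $\mu_g(\mathcal U)$ and $\mu_{g+e_k}(\mathcal U)$ intersect whenever $g,g+e_k\in\mathcal G$.

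(A2) Each genotype has probability at least $1/L$. Given $G=g$, the vector $X$ is supported on $\{\|x\|\le2\}$ and has a density there with values in $[1/L,L]$. Also $\beta_1\ge1/L$.

(A3) Each $f_k$ has $C^r[-2,2]$ norm at most $L$. All risks lie in $I=[1/L,1-1/L]$. The link belongs to $\Psi=\{\psi:\|\psi\|_{C^r(I)}\le L,\ \psi'\ge1/L\}$.

(A4) There are a gene $k\in\mathcal C$ with $|f_k|\ge1/L$, a gene $l$, a genotype $g$ with $g_l=1$, and a closed interval $\mathcal U_0\subset\mathcal U$ such that

$$1/L\le|f_l'|\le|\eta_g'|\ \text{ on }\mathcal U_0,\qquad \text{length of }\eta_g(\mathcal U_0)\ge\tfrac32|f_k|.$$

(A5) We have $p=1$ and $\eta_i'\ge1/L$ on $\mathcal U$ for $i=0,1,2$. For some interior point $u_0$ of $\mathcal U$, $f_1(u_0)=0$ and $f_1(u)/(u-u_0)\ge1/L$ on $\mathcal U\setminus\{u_0\}$.

### A.2 Proofs of Theorems

Unless stated otherwise, positive constants $c,C$ depend only on $p,q,r,L,b_0$ and the bound $C_0$ below. Put $R=\bigcup_g\eta_g(\mathcal U)$. For a function $H$ on $R$, let

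$$\Delta(H)=\sup_{u\in\mathcal U}\mathcal D\big(\{H(\eta_g(u))\}_g\big).$$

**Normalization.** Suppose (A1) holds and a gene, relabeled as gene 1, has a non-zero constant effect. After an affine change of the predictor, possibly decreasing, we have $f_1\equiv1$. By (A1), each $\eta_g(\mathcal U)$ has length at least 1. Also by (A1), their union over $g_1=0$ is an interval, which we translate to $[0,T]$. Then $R=[0,T+2]$, and second differences in gene 1 give

$$|H(t+2)-2H(t+1)+H(t)|\le\Delta(H),\qquad0\le t\le T. \tag{A-1}$$

**Lemma 1.** *Assume (A2), (A3), and either (A4) or (A5). With probability tending to one uniformly, $\|\hat\beta-\beta\|\le\varepsilon_n$ and $\max_g\|\hat\mu_g-\mu_g\|_\infty\le C\varepsilon_n$.*

**Proof**: Write $m(x,g)=\mu_g(x^T\beta)$. Least squares over a finite class $\mathcal N$ of $[0,1]$-valued functions satisfies

$$\mathrm E\|\hat m-m\|_2^2\le2\min_{m'\in\mathcal N}\|m'-m\|_2^2+C(1+\log|\mathcal N|)/n, \tag{A-2}$$

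where the norm is that of the design distribution [16, Theorem 7.1]. The $\mu_g$ are bounded in $C^r$. A bounded subset of $C^r[-2,2]$ has uniform $\delta$-entropy $O(\delta^{-1/r})$ [17, Theorem 2.7.1], and discretizing $\beta$ adds $O(\log(1/\delta))$. Hence the right side of (A-2) is $O(n^{-2r/(2r+1)})$.

Under (A4) or (A5), $|\mu_g'(u_1)|\ge c$ for some $g$ and $u_1\in\mathcal U$. Since $\mu_g''$ is bounded, $\mu_g'(x^T\beta)$ keeps its sign and stays away from zero on a ball of fixed radius around $u_1\beta$. Let $w$ be a translate of a fixed smooth probability density, supported in that ball. Then

$$-\int m(x,g)\nabla w(x)\,dx=\beta\int\mu_g'(x^T\beta)w(x)\,dx,$$

and the last integral has absolute value at least $c$. The same expression for $\hat m$ is a multiple of $\hat\beta$. By Cauchy–Schwarz, the distance from $\beta$ to the line spanned by $\hat\beta$ is at most $C\|\hat m-m\|_2$. Both first coordinates are at least $1/L$, so

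$$\|\hat\beta-\beta\|=O_p(n^{-r/(2r+1)})=o_p(\varepsilon_n).$$

Now condition on the first half of the sample. Within each genotype, $X^T\hat\beta$ has a density bounded above and below on $\mathcal U$. In each bin, use monomials in the position rescaled to $[0,1]$. Bernstein's inequality and a union bound show that, with probability tending to one, all Gram matrices have eigenvalues between $cn/K$ and $Cn/K$.

Within a bin, the conditional means of the responses differ from a Taylor polynomial of $\mu_g$ by $O(K^{-r}+\|\hat\beta-\beta\|)$. This contributes an error of the same order to the fit. By Hoeffding's inequality and a union bound, the noise contributes at most $C(K\log n/n)^{1/2}$ in every bin, with probability tending to one. Both terms are $O(\varepsilon_n)$. ∎

**Lemma 2.** *Assume (A3) and (A4), and rescale so that the constant gene in (A4) has effect 1. Put $t_0=\eta_g$ and $t_\pm=\eta_g\pm f_l$. Let $0<\varepsilon\le e^{-1}$, and let $F$ be a 1-periodic function with*

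$$|F(x)-F(y)|\le|x-y|+\varepsilon\quad\text{for }|x-y|\le\tfrac12,$$

$$|F(t_+(u))-2F(t_0(u))+F(t_-(u))|\le\varepsilon\quad\text{for }u\in\mathcal U_0 .$$

*Then $\operatorname{osc}F\le C\varepsilon\log(1/\varepsilon)$.*

**Proof**: On $\mathcal U_0$ we have $\kappa\le|f_l'/t_0'|\le1$, where $\kappa=1/\{(2p+1)L^2\}$. Put $\theta=1-\kappa^2/8$. We prove by induction on $j\ge0$ that

$$|F(x)-F(y)|\le\theta^j|x-y|^{1/2}+(j+1)\varepsilon\quad\text{for all real }x,y. \tag{A-3}$$

By periodicity, it suffices at each stage to treat $0<|x-y|\le1/2$. The case $j=0$ follows from the first hypothesis.

Assume (A-3) for $j$. The interval $t_0(\mathcal U_0)$ has length at least $3/2$. After a common integer shift, we may therefore write $x=t_0(u)$ and $y=t_0(u')$ with $u,u'\in\mathcal U_0$. Cauchy's mean value theorem gives

$$t_\pm(u)-t_\pm(u')=(1\pm\omega)(x-y)\quad\text{for some }\kappa\le|\omega|\le1.$$

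The second hypothesis and (A-3) now yield

$$\begin{aligned}|F(x)-F(y)|&\le\tfrac12\sum_\pm|F(t_\pm(u))-F(t_\pm(u'))|+\varepsilon\\&\le\theta^j\,\frac{\sqrt{1+\omega}+\sqrt{1-\omega}}2\,|x-y|^{1/2}+(j+2)\varepsilon .\end{aligned}$$

The square of the fraction is $(1+\sqrt{1-\omega^2})/2\le1-\omega^2/4$, so the fraction is at most $\theta$. This completes the induction. Take $j=\lceil8\kappa^{-2}\log(1/\varepsilon)\rceil$. ∎

**Lemma 3.** *Assume (A1), (A3) and (A4). If $H$ is $C_0$-Lipschitz and $\Delta(H)\le\varepsilon\le e^{-1}$, then $H$ is within $C\varepsilon\log(1/\varepsilon)$ of an affine function, uniformly on $R$.*

**Proof**: Apply the normalization to the constant gene in (A4), so that $T\le C$. On $[0,1)$ define

$$Q(t)=H(t+1)-H(t),\qquad P(t)=H(t)-tQ(t),$$

and extend both functions periodically. They are Lipschitz on $[0,1)$. Their jumps at the integers have size $|H(2)-2H(1)+H(0)|\le\varepsilon$. Summing (A-1) along integer translates, once and then twice, gives

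$$|H(t+1)-H(t)-Q(t)|\le C\varepsilon\ \text{ on }[0,T+1],\qquad|H(t)-P(t)-tQ(t)|\le C\varepsilon\ \text{ on }R. \tag{A-4}$$

We may take $g_1=0$ in (A4), since changing $g_1$ only translates the curves. The mixed differences in genes 1 and $l$, together with (A-4), give

$$|Q(t_\pm(u))-Q(t_0(u))|\le C\varepsilon .$$

Since $t_++t_-=2t_0$, the second differences of both $Q(t)$ and $tQ(t)$ at $t_-,t_0,t_+$ are $O(\varepsilon)$. The second difference of $H$ there is at most $\varepsilon$, so that of $P$ is $O(\varepsilon)$ by (A-4).

Thus $P/C$ and $Q/C$ satisfy Lemma 2 for a suitable $C$. Each of $P$ and $Q$ is within $C\varepsilon\log(1/\varepsilon)$ of a constant, and (A-4) gives the result. ∎

**Remark 2**: The logarithm in Lemma 3 is necessary. Take $p=2$, $f_0=9u/16$, $f_1\equiv1$ and $f_2=3u/16$. The function $H(t)=\varepsilon\log(\varepsilon^{2/r}+\sin^2\pi t)$ is bounded in $C^r$. Since $\sin^2\pi\eta_g(u)\asymp u^2$ on $\mathcal U$ for every $g$, we have $\Delta(H)=O(\varepsilon)$. But $H$ is periodic with oscillation of order $\varepsilon\log(1/\varepsilon)$.

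**Lemma 4.** *Assume (A3) and (A5), with $b\ge b_0$ and $z=z(b_0)<r$. If $\|H\|_{C^r(R)}\le C_0$ and $\Delta(H)\le\varepsilon\le1$, then $H$ is within $C\varepsilon^{1-z/r}$ of an affine function, uniformly on $R$.*

**Proof**: Translate so that $\eta_i(u_0)=0$. Subtract the tangent of $H$ at 0, so that $H(0)=H'(0)=0$. This does not change $\Delta(H)$.

By (A5), $R=\eta_2(\mathcal U)$. The maps $S_i=\eta_i\circ\eta_2^{-1}$, $i=0,1$, are bounded in $C^r$. With $c_1=1/(3L^2)$, they satisfy

$$c_1\le S_i(t)/t\le1-c_1\qquad(t\ne0). \tag{A-5}$$

Their derivatives at 0 are $s_0=(1-b)/(1+b)$ and $s_1=1/(1+b)=(1+s_0)/2$. The function

$$E=H-2H\circ S_1+H\circ S_0$$

is bounded in $C^r$ and satisfies $|E|\le\varepsilon$. Put $\delta=\varepsilon^{1/r}$.

*Near the crossing.* The Landau–Kolmogorov interpolation inequality on $R$ gives $|E^{(j)}(0)|\le C\delta^{r-j}$ for $j<r$. For $2\le j<r$, the chain rule gives

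$$E^{(j)}(0)=(1-2s_1^j+s_0^j)H^{(j)}(0)+\sum_{2\le i<j}c_{ji}H^{(i)}(0),\qquad|c_{ji}|\le C.$$

By strict convexity of $x^j$ and (A-5), the leading coefficient is at least $c$. Induction gives $|H^{(j)}(0)|\le C\delta^{r-j}$. Taylor's theorem then yields

$$|H(t)|\le C\varepsilon\quad\text{for }t\in R,\ |t|\le\delta. \tag{A-6}$$

*Away from the crossing.* Since $|E|\le\varepsilon$, the function $W=|H|+\varepsilon/2$ satisfies

$$W\le2W\circ S_1+W\circ S_0. \tag{A-7}$$

Let $\Lambda(t)=|t|^ze^{M|t|}$. We have $S_i(t)/t\le s_i(1+C|t|)$. Together with (A-5), this gives

$$\Lambda(S_i(t))\le s_i^z\Lambda(t)\,e^{(Cz-Mc_1)|t|}\le s_i^z\Lambda(t)$$

for a sufficiently large constant $M$. By (5) and $b\ge b_0$, we have $2s_1^z+s_0^z\le1$. Hence

$$2\Lambda\circ S_1+\Lambda\circ S_0\le\Lambda. \tag{A-8}$$

Let $R_j=\{t\in R:c_1\delta\le|t|\le\delta(1-c_1)^{-j}\}$. By (A-6), $W\le C_1\delta^{r-z}\Lambda$ on $R_0$ for some constant $C_1$. By (A-5), both $S_i$ map $R_{j+1}\setminus R_0$ into $R_j$. Thus (A-7) and (A-8) extend the bound to every $R_j$, with the same $C_1$. Together with (A-6), this gives $|H|\le C\delta^{r-z}$ on $R$. ∎

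**Proof of Theorem 1**: (i) A gene belongs to $\mathcal Z$ exactly when the risks do not depend on it, so the two representations have the same $\mathcal Z$. After relabeling, gene 1 is therefore a non-zero constant in $(\psi,f)$ and varying in $(\psi^*,f^*)$. Normalize so that $f_1\equiv1$, and put $H=\psi^*\circ\psi^{-1}$. Then $\Delta(H)=0$.

By (A-1), $Q(t)=H(t+1)-H(t)$ extends to a 1-periodic $C^1$ function. Since $Q\circ f_0=f_1^*$, it is not constant. For every $l\ge2$,

$$Q\{f_0(u)+if_l(u)\}=f_1^*(u),\qquad i=0,1,2. \tag{A-9}$$

We claim that $f_l$ is constant. Otherwise, regularity makes $N=\{u:f_l'(u)=0\}$ a null set. Then $f_1^*(N)$ is null, and so is the set of critical values of $Q$, by Sard's theorem. Choose $y$ in the range of $Q$ outside both sets.

The level set $Q^{-1}(y)$ is finite modulo 1. Choose a point $t$ in it that maximizes $1/Q'$. The range of $f_0+f_l$ has length at least 1, so $f_0(u)+f_l(u)\equiv t\pmod 1$ for some $u$. Put $x_i=f_0(u)+if_l(u)$. By (A-9), all three $x_i$ lie in $Q^{-1}(y)$ and $f_1^*(u)=y$. In particular, $u\notin N$. Differentiating (A-9) gives

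$$f_0'(u)+if_l'(u)=\frac{(f_1^*)'(u)}{Q'(x_i)},\qquad i=0,1,2.$$

The left side is strictly monotone in $i$, and hence so is $1/Q'(x_i)$. This contradicts its maximality at $i=1$ and proves the claim.

Write $f_l\equiv\gamma_l$, with $\gamma_1=1$. The range of $f_0$ covers a period, so (A-9) shows that each $\gamma_l$ is a period of $Q$. The periods of a continuous non-constant periodic function form a group $a\mathbb Z$. Thus $\gamma_l=j_la$ for integers $j_l$.

Finally, $P(t)=H(t)-tQ(t)$ also extends periodically. The second difference in gene $l$ gives $P(t+2\gamma_l)-2P(t+\gamma_l)+P(t)=0$ on a full period, and hence everywhere. The sequence $P(t+i\gamma_l)$ is then affine in $i$ and bounded, so it is constant. Therefore

$$f_l^*=H(f_0+\gamma_l)-H(f_0)=\gamma_lQ(f_0)=j_l\,af_1^*.$$

Take $w=af_1^*$. Undoing the normalization only rescales the constant effects by a common factor.

(ii) Let $H(t)=t\{1+\epsilon\cos(2\pi t/a)\}$, with $\epsilon>0$ so small that $H'>0$ on $R$. Since $\eta_g-f_0\in a\mathbb Z$,

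$$H(\eta_g)=H(f_0)+\sum_kg_k\,j_ka\{1+\epsilon\cos(2\pi f_0/a)\}.$$

This is a representation with link $H\circ\psi$. By (A1), $f_0$ is not constant, so $f_0'\ne0$ almost everywhere and its level sets are null. Hence $H(f_0)$ and each non-zero new coefficient have non-zero derivative almost everywhere. ∎

**Proof of Theorem 2**: Work on the event of Lemma 1, which gives (i). Members of $\Psi$ are $L$-Lipschitz, so the true link gives (4) a value of at most $C\varepsilon_n$. The same bound therefore holds for $\tilde\psi$. Replacing $\hat\mu_g$ by $\mu_g$ shows that $H=\tilde\psi\circ\psi^{-1}$ satisfies

$$\Delta(H)\le C\varepsilon_n,\qquad\|H\|_{C^r(R)}\le C,\qquad H'\ge L^{-2}.$$

Put $\rho_n=\varepsilon_n\log n$. By Lemma 3, $H(t)=a_0+a_1t+O(\rho_n)$ on $R$. The length of $R$ is at least $c$, so $a_1\ge c$ for large $n$. Consequently, uniformly,

$$\tilde\psi=a_0+a_1\psi+O(\rho_n),\qquad\tilde f_0=a_0+a_1f_0+O(\rho_n),\qquad\tilde f_k=a_1f_k+O(\rho_n).$$

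The standardization (3) removes $a_0$ and $a_1$, and its denominator is bounded away from zero. This proves (ii). ∎

**Proof of Theorem 3**: By Theorem 2, each statistic in Step 3 differs from its population value by $O(\varepsilon_n\log n)=o(\lambda_n)$, with probability tending to one. Each population value used in the decision is either zero or at least $2\lambda_n$. ∎

**Proof of Corollary 1**: By (A-2), the preliminary fit has mean squared error $O(n^{-2r/(2r+1)}+\log p/n)=o(1)$. Suppose it omits a gene $k$ with $\|f_k\|_\infty\ge1/L$. The fit then does not depend on $g_k$, whereas $|m(x,e_k)-m(x,0)|\ge c$ on a ball of fixed radius. The fit and the truth together involve at most $2s$ SNPs, so their squared distance is at least $c$. Here the constants depend on $s$ in place of $p$.

Thus all non-zero genes are retained with probability tending to one. Conditionally on the preliminary sample, Theorems 2 and 3 apply to the $s$ retained SNPs. ∎

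**Proof of Theorem 4**: (i) Repeat the proof of Theorem 2, with Lemma 4 in place of Lemma 3 and $\rho_n=\varepsilon_n^{1-z/r}$.

(ii) The function $\log(1+b)/\log(1-b)$ is analytic and non-constant on $(0,1)$. For a dense set of $b$, it therefore equals an even integer divided by an odd integer. Choose such a $b\in(b_0,(1+b_0)/2)$, close enough to $b_0$ that $\zeta=z(b)<r$ satisfies $(r-\zeta)/(2r+1)<\alpha$. Constants may now depend on $b$.

There is a $\tau$ for which $\tau\log(1+b)$ is an even multiple of $\pi$ and $\tau\log(1-b)$ is an odd multiple. Put $h(t)=t^\zeta\cos(\tau\log t)$ for $t>0$ and $h(t)=0$ for $t\le0$. Then

$$h((1\pm b)t)=\pm(1\pm b)^\zeta h(t),\qquad\text{so}\qquad h((1+b)t)+h((1-b)t)=2h(t). \tag{A-10}$$

Let $X$ and $G$ be independent and uniform, and let $\beta=(1,0,\dots,0)^T$. The first model has the identity link and

$$\mu_i(u)=\tfrac12+\{1+(i-1)b\}u/10,\qquad i=0,1,2.$$

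For large $L$, it satisfies the inequalities defining $\Theta$ with strict slack.

Let $\chi$ be a smooth function equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For a small constant $a>0$ and $\delta=n^{-1/(2r+1)}$, put

$$h_\delta(t)=a\delta^{r-\zeta}h(t)\chi(t/\delta).$$

On $[\delta,1]$, its $j$th derivative is at most $Ca\delta^{r-\zeta}t^{\zeta-j}$ in absolute value. Hence $\|h_\delta\|_{C^r[-1,1]}\le Ca$. Define the second model by

$$\psi^*(y)=y+h_\delta(y-\tfrac12),\qquad f_0^*=\psi^*(\mu_0),\qquad f_1^*=\tfrac12\{\psi^*(\mu_2)-\psi^*(\mu_0)\}.$$

It has the same crossing point and the same $b$, and it belongs to $\Theta$ when $a$ is small.

The two homozygote risks are unchanged. By (A-10), the heterozygote risk changes only for $0\le u\le C\delta$, and there by at most $Ca\delta^r$. The Kullback–Leibler divergence between the two sample distributions is therefore at most $Cna^2\delta^{2r+1}=Ca^2$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $a$.

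Fix $u_1\in(0,1]$ with $h(u_1/10)\ne0$. In the first model, $f_1(u_1)+f_1(-u_1)=0$. In the second, for large $n$, (A-10) gives

$$f_1^*(u_1)+f_1^*(-u_1)=\tfrac12a\delta^{r-\zeta}\{(1+b)^\zeta+(1-b)^\zeta\}h(u_1/10).$$

The denominators in (3) are bounded above. Thus the two standardized effect functions differ in uniform norm by at least $ca\delta^{r-\zeta}$, which exceeds $2n^{-\alpha}$ for large $n$. No estimate can be within $n^{-\alpha}$ of both. The two error probabilities therefore sum to at least $1/2$, which proves (ii).

(iii) Choose $b$ from the same dense set, now with $\zeta=z(b)>r$. Then $h$ itself is $C^r$. Use $ah$ in place of $h_\delta$. By (A-10), all three risk curves agree exactly in the two models. The calculation at $\pm u_1$ shows that their standardized effect functions differ. ∎
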